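# A Short Proof of the Regret Bound for Learning-Aided Collaborative Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—A small cell base station (sBS) that does not know which files are popular must learn this while deciding what to cache. Sengupta, Amuru, Tandon, Buehrer and Clancy showed that an index policy for this task has logarithmic regret. We prove their bound, with the same constants, in half a page. As in their analysis, demands are i.i.d. over time, the placement solver is $(\alpha,\beta)$-approximate at the sBS, and the positive sub-optimality gaps are bounded away from zero. The exploration constants are taken larger than 2, the range in which the bound is finite. The proof charges each loss to the cached file with the widest confidence interval and counts the charges. When all requests are observed, the same count gives the same logarithmic term for all positive exploration constants. We also show that the $(\frac13-\epsilon)$ ratio claimed for their uncoded placement algorithm fails, and that a known greedy rule attains $\frac13$.**

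## I. Introduction

Storing popular files at small cell base stations reduces backhaul traffic, and choosing these files is a hard problem even when popularities are known [2]. When they are unknown, files can be treated as arms of a combinatorial bandit [3]. Sengupta et al. [1] applied this idea to networks of overlapping cells. Their principal learning guarantee, [1, Lemma 1], is a finite-time logarithmic bound on the regret at each sBS.

The proof in [1] adapts the analysis of Chen et al. [5], [6], which extends that of Auer et al. [4]. It sorts the sub-optimal placements that contain each file and introduces an auxiliary counter for each file, with a sub-counter for each placement. It then treats sufficiently sampled and under-sampled slots separately, the former by contradiction and the latter by summation by parts. Auxiliary counters are also used in [3].

Later analyses work with the actual observation counts. Kveton et al. [7] do so for linear rewards, through a family of sampling events. The closest work to ours is that of Wang and Chen [8], who also treat max-norm smoothness. They bound the loss of a round through a per-arm function of the count, cut off at a sampling threshold, and then evaluate the sum of this function. Krishnamurthy [9] gives a brief threshold argument for one arm per round, without an approximate solver. We ask: *how much of this bookkeeping is needed for the bound of [1] with its exact constants?*

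Our contributions are as follows.

1. *Regret Bound* - We prove [1, Lemma 1] under the assumptions listed in the abstract. The proof uses Hoeffding's inequality, one chain of inequalities, and the fact that a file charged for the $j$-th time has already been cached $j$ times. It needs no auxiliary counter, ordering of placements, sampling threshold or per-arm cost function. Optimism and charging to a poorly sampled arm are standard ideas [4]–[8]. What we contribute is the shorter route through them.
2. *Extensions* - The same count yields the sharper bound of [5] and a gap-free bound for coded caching. With all requests observed and gaps bounded away from zero, it also covers exploration constants at most 2.
3. *Cache Placement* - We give a counterexample to the other headline claim of [1], the $(\frac13-\epsilon)$ ratio of its Algorithm 3. We include a short proof that the locally greedy rule of [11], [12] achieves $\frac13$ for the same problem.

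Sections II and III describe the model and the policy. Section IV states the regret bounds, Section V treats cache placement, and Section VI concludes. Appendix A contains the complete proof of the main theorem, and Appendix B proves the extensions.

## II. Network Model

### A. Network Connectivity

There are $N$ sBSs and $F\ge2$ files, and file $f$ has size $S_f>0$. The $n$-th sBS serves $U_n\ge1$ users and has a cache of size $M$. User $u$ is connected to the set $\mathcal N(u)$ of sBSs. Until Section V we fix one sBS and drop the index $n$.

A *placement* is a vector $\mathbf c\in[0,1]^F$ with $\sum_f S_fc_f\le M$. It *contains* $f$ if $c_f>0$. The available placements form a compact set $\mathcal C$. For uncoded caching they are $\{0,1\}$-valued, so $\mathcal C$ is finite.

### B. Model for File Popularity

Let $d_f^t\in[0,1]$ be the fraction of the $U$ users who request file $f$ in slot $t$. The demands of each slot have the same law and are independent of everything that precedes them. Demands for different files may be dependent. The popularity profile is $\Theta=(\theta_f)_f$, where $\theta_f=\mathbb E[d^t_f]$. No Zipf assumption is needed.

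For any nonnegative vector $\Theta$, define

$$R_\Theta(\mathbf c)=U\sum_f\theta_fS_fc_f,\qquad R^{\rm opt}_\Theta=\max_{\mathbf c\in\mathcal C}R_\Theta(\mathbf c).\tag{1}$$

These rewards are nonnegative and nondecreasing in $\Theta$. Let $g$ be an increasing bijection of $[0,\infty)$ such that, for all nonnegative $\Theta,\Theta'$ and all $\mathbf c\in\mathcal C$,

$$|R_\Theta(\mathbf c)-R_{\Theta'}(\mathbf c)|\le g\Big(\max_{f:\,c_f>0}|\theta_f-\theta'_f|\Big).\tag{2}$$

An empty maximum is $0$. One valid choice is $g(x)=Bx$, where $B=\max_{\mathbf c\in\mathcal C}U\sum_fS_fc_f\le UM$.

## III. Learning-Aided Collaborative Caching

The policy of [1] has two components.

1. *Popularity Estimation:* For $f=1,\dots,F$, slot $f$ uses a placement that contains file $f$. The count $T_f$ starts at $0$ and rises by one in every slot in which $f$ is cached. It may also rise by one in other slots, which allows for the topology-aware update of [1, Remark 1]. At the end of slot $t\ge F$, the sBS forms the indices

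$$\overline\theta_f=\widehat\theta_f+\rho_f,\qquad \rho_f=\sqrt{\frac{\Psi_f\log(Ut)}{2T_f}}.\tag{3}$$

   Here $\widehat\theta_f$ is an empirical mean and $\Psi_f>0$ is a fixed exploration constant. The choice in [1] is $\Psi_f=\delta US_f^2/F^{2\gamma}$, with a tuning factor $\delta$ and Zipf exponent $\gamma$.

2. *Cache Placement:* A solver receives the indices and returns $\mathbf c(t+1)\in\mathcal C$. It is $(\alpha,\beta)$-*approximate*, with $\alpha,\beta\in(0,1]$, if for every $t\ge F$ the event

$$\mathcal A_t=\big\{R_{\overline\Theta}(\mathbf c(t+1))\ge\alpha R^{\rm opt}_{\overline\Theta}\big\}\tag{4}$$

   has probability at least $\beta$. The indices are positive, so $\mathbf c(t+1)\ne\mathbf 0$ on $\mathcal A_t$.

**Remark 1** (*The Two Estimators*)**.** Algorithm 1 of [1] averages all $t$ past demands; we call this *full observation*. Its Appendix A averages only the $T_f$ counted slots, which are selected before their demands are drawn. We cover both estimators through the following property.

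> **(S)** $\widehat\theta_f$ is the average of the first $m$ terms of a fixed i.i.d. sequence in $[0,1]$ with mean $\theta_f$, for some random $m$ with $T_f\le m\le t$.

For full observation, take $m=t$. For the other estimator, take $m=T_f$ and use optional skipping [13]: terms of an i.i.d. sequence that are selected using only past information are again i.i.d. with the same law. All slots after the horizon can be selected to make this sequence infinite. ■

## IV. Learning the File Popularity Distribution

### A. Regret and Gaps

With $\Theta$ the true profile, the regret at horizon $T$ is

$$\mathrm{Reg}(T)=T\alpha\beta R^{\rm opt}_\Theta-\mathbb E\sum_{t=1}^TR_\Theta(\mathbf c(t)).\tag{5}$$

As in [1, (41)], the *gap* of a placement is $\Delta(\mathbf c)=\alpha R^{\rm opt}_\Theta-R_\Theta(\mathbf c)$. Let $\mathbb B$ be the set of files contained in some placement of positive gap. For $f\in\mathbb B$, let $\Delta^f_{\min}$ and $\Delta^f_{\max}$ be the infimum and supremum of the positive gaps of placements containing $f$. Put $\Delta_{\max}=\max_{f\in\mathbb B}\Delta^f_{\max}$. Every nonzero placement then has gap at most $\Delta_{\max}$.

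### B. Upper Bounds on the Regret

**Theorem 1** ([1, Lemma 1])**.** *Run the policy of Section III with either estimator and an $(\alpha,\beta)$-approximate solver. Suppose that $\Psi_f>2$ for all $f$, and that $\Delta^f_{\min}>0$ for all $f\in\mathbb B$, which is automatic for finite $\mathcal C$. Then, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le\sum_{f\in\mathbb B}\frac{2\Psi_f\log(UT)}{\big(g^{-1}(\Delta^f_{\min})\big)^2}\,\Delta^f_{\max}+\Delta_{\max}\sum_{f=1}^F\Big(1+\frac{2\zeta(\Psi_f-1)}{U^{\Psi_f}}\Big),\tag{6}$$

*where $\zeta(s)=\sum_{t\ge1}t^{-s}$.*

The proof is in Appendix A.

**Remark 2** (*Comparison with the Printed Statement*)**.** The last term of [1, (12)] is $F\Delta_{\max}(1+2\zeta(\Psi_f-1)/U^{\Psi_f})$, with $f$ left unspecified. Our term equals it when the $\Psi_f$ coincide. In general, ours is at most its value at the smallest $\Psi_f$.

The two conditions in Theorem 1 are implicit in [1]. Its proof enumerates finitely many sub-optimal placements, and it sums the series for $\zeta(\Psi_f-1)$, which diverges when $\Psi_f\le2$. The next example shows that analytic continuation cannot replace this series. ■

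**Example 1** (*Small Exploration Constants*)**.** Take one user, two unit-size files, $M=1$, uncoded placements, an exact solver and $\delta=3$. Then $\Psi_f=3\cdot4^{-\gamma}$, which increases to $2$ as $\gamma$ decreases to $\log_4\frac32$. The gap between the two Zipf popularities tends to a positive limit, so for fixed $T$ the first term of (6) stays bounded. The continued $\zeta(\Psi_f-1)$ tends to $-\infty$, whereas the regret is nonnegative. □

Adding (6) over the network recovers [1, Corollary 1].

**Corollary 1** (Overall Regret)**.** *If the hypotheses of Theorem 1 hold at every sBS, the total regret is at most the sum of the $N$ bounds (6).*

### C. Extensions

Write $\ell_f(x)=2\Psi_f\log(UT)/(g^{-1}(x))^2$.

**Lemma 1.** *For the policy of Section III with an $(\alpha,\beta)$-approximate solver, (6) can be modified as follows.*

*(a) Under the hypotheses of Theorem 1, the first term can be replaced by*

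$$\sum_{f\in\mathbb B}\Big(\Delta^f_{\min}\,\ell_f(\Delta^f_{\min})+\int_{\Delta^f_{\min}}^{\Delta^f_{\max}}\ell_f(x)\,dx\Big).$$

*(b) If all $\Psi_f>2$, then without any condition on the gaps the first term can be replaced by $2B\sqrt{2T\log(UT)\sum_f\Psi_f}$.*

*(c) Assume full observation, $\mathbb B\ne\emptyset$ and $\Delta_{\min}:=\min_{f\in\mathbb B}\Delta^f_{\min}>0$. Then, for arbitrary $\Psi_f>0$, (6) holds with its second term replaced by $F\Delta_{\max}(1+16B^2/\Delta_{\min}^2)$.*

The proof is in Appendix B. For $U=1$ and $\Psi_f=3$, part (a) is the bound of [5, Theorem 1]. Part (b) is of the gap-free type found in [6] and applies to coded caching, where gaps can be arbitrarily small. Part (c) covers values such as $\Psi_f\approx0.074$, used in [1, Example 1]. That free observations can stand in for exploration is known; see [10].

## V. Collaborative Cache Placement

Represent an uncoded placement of the whole network by the set $A$ of pairs $(f,n)$ such that sBS $n$ stores file $f$. Problem UNC-1 of [1] is to maximize

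$$V_\Theta(A)=\sum_u\sum_fS_f\max\{\theta_{f,n}:\ n\in\mathcal N(u),\ (f,n)\in A\}\tag{7}$$

subject to the cache constraints.

### A. The Grouping Algorithm

Algorithm 3 of [1] groups sBSs that share users and avoids duplicating a file within a group. It has no positive constant approximation ratio for UNC-1.

**Example 2** (*One Shared User*)**.** Take $F=N$ unit-size files and $M=1$. Each sBS has one private user, and one further user is connected to every sBS. All sBSs have weights $\theta_f=f^{-2}/\sum_{k\le N}k^{-2}$.

The shared user puts all sBSs in one group. Each local search iteration places the most popular unplaced file in an empty cache, until all caches are full. For $\epsilon<\frac13$ at least $N$ iterations are run, and the residual stage then changes nothing. Each file reaches one private user and the shared user, so $V_\Theta=2$.

Storing file 1 everywhere gives $(N+1)\theta_1>6(N+1)/\pi^2$. The ratio is therefore below $\pi^2/(3(N+1))$. The step of [1] that fails is (22), which assumes that forbidding duplicates within groups does not lower the optimum. □

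### B. A One-Pass Algorithm

The following is the locally greedy rule of Fisher, Nemhauser and Wolsey [11], with the approximate steps analyzed by Goundan and Schulz [12].

**Lemma 2.** *For nonnegative weights $\Theta$, UNC-1 has a deterministic polynomial-time $\frac13$-approximation.*

*Proof.* Discard files larger than $M$, and visit the sBSs in order. At sBS $n$, let $v_n(f)$ be the increase in $V_\Theta$ from adding $(f,n)$ to the pairs chosen at earlier sBSs. These increases add over distinct files.

Sort the files by decreasing $v_n(f)/S_f$. Let $A_n$ be the more valuable of the longest prefix that fits and the next file alone, if there is one. Together these two candidates are worth at least the fractional knapsack optimum. Hence $v_n(A_n)$ is at least half the value of any feasible set.

Let $A$ be the output, and let $O$ be an optimum that stores $O_n$ at sBS $n$. Adding a pair never lowers (7), and its increase can only shrink when other pairs are present. Therefore

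$$V_\Theta(O)\le V_\Theta(A\cup O)\le V_\Theta(A)+\sum_nv_n(O_n)\le V_\Theta(A)+2\sum_nv_n(A_n)=3V_\Theta(A).\quad■$$

A guarantee for the whole network need not hold at each sBS separately, as Corollary 1 requires. The next statement avoids that requirement.

**Corollary 2** (Network Regret)**.** *Suppose that every file fits in a cache and that all $\Psi_{f,n}>2$. Run Section III at every sBS, with Lemma 2 as the joint solver. Then the regret measured in $V_\Theta$, with $(\alpha,\beta)=(\frac13,1)$, is $O(\log T)$ for each fixed instance.*

*Proof.* Apply Appendix A with pairs $(f,n)$ in place of files and $U_n$ in the radius of $(f,n)$. That proof uses only that the reward is nonnegative, is nondecreasing in $\Theta$, and satisfies (2), and that a successful placement is nonempty. All of this holds for (7), with $g(x)=xM\sum_nU_n$. The set of placements is finite. ■

## VI. Conclusions

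The regret bound of [1] follows from one concentration estimate and one count, for either of its estimators and throughout the range in which it is finite. The count also gives a sharper bound, a gap-free bound and, under full observation, a logarithmic bound for small exploration constants. The ratio claimed for the grouping algorithm of [1] does not hold, but a known one-pass rule achieves $\frac13$ and can serve as the solver.

## Appendix A: Proof of Theorem 1

We use Hoeffding's inequality [14]: an average of $m$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2mx^2}$.

### A. Reduction to Solver Successes

The first $F$ slots contribute at most $F\Delta_{\max}$ to (5). For $F\le t<T$, put $\Delta_t=\Delta(\mathbf c(t+1))$. Since rewards are nonnegative and $\Pr[\mathcal A_t]\ge\beta$,

$$\alpha\beta R^{\rm opt}_\Theta-\mathbb E\,R_\Theta(\mathbf c(t+1))\le\mathbb E\big[\Delta_t\,\mathbb I\{\mathcal A_t\}\big].\tag{8}$$

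### B. Inaccurate Estimates

Let $\mathcal P_t$ be the event that $|\widehat\theta_f-\theta_f|\le\rho_f$ for all $f$ at time $t$. By (S), if it fails, then for some $f$ and some $m\le t$ the average of the first $m$ samples errs by more than $\sqrt{\Psi_f\log(Ut)/(2m)}$. Hoeffding's inequality and a union bound give

$$\sum_t\Pr[\neg\mathcal P_t]\le\sum_f\sum_{t\ge1}2t\,(Ut)^{-\Psi_f}=\sum_f\frac{2\zeta(\Psi_f-1)}{U^{\Psi_f}}.\tag{9}$$

On $\mathcal A_t$ we have $\Delta_t\le\Delta_{\max}$. So the initial slots and the times at which $\mathcal P_t$ fails contribute at most the second term of (6).

### C. Charging the Remaining Times

Suppose that $\mathcal A_t$ and $\mathcal P_t$ hold and that $\Delta_t>0$. *Charge* $t$ to a file $f$ of $\mathbf c=\mathbf c(t+1)$ with the largest radius $\rho_f$. Since $\theta_k\le\overline\theta_k\le\theta_k+2\rho_k$ for every file $k$, monotonicity, (4) and (2) give

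$$\alpha R^{\rm opt}_\Theta\le\alpha R^{\rm opt}_{\overline\Theta}\le R_{\overline\Theta}(\mathbf c)\le R_\Theta(\mathbf c)+g(2\rho_f).\tag{10}$$

If this is the $j$-th charge to $f$, then $T_f\ge j$, because $f$ was cached in slot $f$ and in the slot following each earlier charge. Thus (10) and (3) yield

$$\Delta^f_{\min}\le\Delta_t\le g\Big(\sqrt{2\Psi_f\log(UT)/j}\Big).\tag{11}$$

Solving for $j$ shows that $f$ receives at most $2\Psi_f\log(UT)/(g^{-1}(\Delta^f_{\min}))^2$ charges. Each costs at most $\Delta^f_{\max}$, which gives the first term of (6). ■

## Appendix B: Proof of Lemma 1

### A. The Sharper Bound

By (11), a charge to $f$ of cost at least $x$ has rank $j\le\ell_f(x)$. So at most $\ell_f(x)$ charges to $f$ cost $x$ or more, and there are at most $\ell_f(\Delta^f_{\min})$ charges to $f$ in all. Integrating the number of charges of cost at least $x$ over $0<x\le\Delta^f_{\max}$ proves (a).

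### B. The Gap-Free Bound

The upper bound in (11) needs no condition on the gaps. Take $g(x)=Bx$, and let $n_f$ be the number of charges to $f$. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, these charges cost at most $2B\sqrt{2\Psi_fn_f\log(UT)}$. The Cauchy–Schwarz inequality and $\sum_fn_f\le T$ prove (b).

### C. Arbitrary Exploration Constants

Put $\eta=\Delta_{\min}/(4B)$, and redefine $\mathcal P_t$ as the event that $|\widehat\theta_f-\theta_f|\le\eta$ for all $f$. Each estimate averages $t$ samples, so (9) is replaced by

$$\sum_t\Pr[\neg\mathcal P_t]\le2F\sum_{t\ge1}e^{-2t\eta^2}\le\frac F{\eta^2}=\frac{16FB^2}{\Delta_{\min}^2}.$$

Charge times as before. Now $\theta_k-\eta\le\overline\theta_k\le\theta_k+\eta+\rho_k$ for every $k$, so (1) and (4) give

$$\alpha R^{\rm opt}_\Theta\le R_{\overline\Theta}(\mathbf c)+B\eta\le R_\Theta(\mathbf c)+2B\eta+B\rho_f.$$

Since $2B\eta=\Delta_{\min}/2\le\Delta_t/2$, we obtain $\Delta_t\le2B\rho_f$. Raising every coordinate of $\Theta$ by $x$ in (2) shows that $g(x)\ge Bx$. Hence $\Delta_t\le g(2\rho_f)$, and the count following (10) applies unchanged. This proves (c). ■
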